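\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bd}{\mathbf d}
\newcommand{\bq}{\mathbf q}
\newcommand{\ua}{\underline a}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Distributed Polyak Stepsizes with Level-value Adjustment:\\
A Counterexample and a Short Proof of the Corrected Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyak stepsizes let the agents of a network choose their steps from local data.
Ouyang, Xiong, Xu, You and Shi state that their distributed Polyak method with
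level-value adjustment (DPS-LA) converges to a minimizer of the average
objective at the rate $\mathcal O(1/\sqrt{nT})$. Both the convergence claim and
the rate are false as stated, so neither has a proof at full strength. For every
choice of the stepsize parameters, we give two scalar quadratics on which the
optimality gap is a positive constant forever. We then derive correct statements
from one elementary inequality. DPS-LA minimizes a weighted objective, and its
best optimality gap is $\mathcal O(1/\sqrt T)$ plus the error of its
level-values. If neighbors also exchange one scalar, the method minimizes the
intended objective at the rate $\mathcal O(1/\sqrt T)$. This order is tight and
does not improve with $n$. For smooth objectives and symmetric weights, the
corrected iterates converge to a single optimal point, although the stepsizes
are not square summable.
\end{abstract}

\begin{IEEEkeywords}
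Distributed optimization, Polyak stepsize, counterexample, min-consensus.
\end{IEEEkeywords}

\section{Introduction}
In distributed optimization, agents minimize the average of their private
objectives while communicating only with their neighbors. The basic method
alternates local averaging with a projected gradient step
\cite{Nedic2009,Nedic2010}. Local gradients need not vanish at a solution. They
balance one another there, and the stepsizes must preserve this balance.

A common diminishing stepsize does so. Nedi\'c, Ozdaglar and Parrilo
\cite{Nedic2010} treat square-summable stepsizes. Wang et al.\
\cite{Wang2016,Wang2018} drop square summability and obtain an
$\mathcal O(1/\sqrt T)$ rate for the best iterate, and Wu et al.\ \cite{Wu2026}
give rates for the last iterate.

Adaptive stepsizes can destroy the balance. Chen et al.\ \cite{Chen2021} show
that a decentralized version of Adam can fail because its learning rates differ
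between nodes, and they repair it by consensus on the rates. Kuruzov, Scutari
and Gasnikov \cite{Kuruzov2024} coordinate adaptive stepsizes by taking minima
over neighbors; see also \cite{Chen2026}. For the Polyak stepsize
\cite{Polyak1987}, Orvieto et al.\ \cite{Orvieto2022} find a related bias in the
stochastic setting, and remove it by taking a running minimum over the samples.

Ouyang et al.\ \cite{Ouyang2026} combine such a running minimum, kept separately
by each agent, with the level-value adjustment of Liu et al.\ \cite{Liu2025}.
Their Theorem~1 asserts that all agents of the resulting algorithm, DPS-LA,
converge to one optimal point. Their Theorem~2 asserts the rate
$\mathcal O(1/\sqrt{nT})$ for $n$ agents and $T$ iterations. We cannot simplify
the proofs of these statements as they stand, because the statements are false.
We prove the following instead.

(1) On the algorithmic side, a two-agent example refutes both theorems
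(Proposition~\ref{counter}). The cause is the one identified in \cite{Chen2021}
for a different method. The remedy is the neighbor minimum of
\cite{Kuruzov2024}, which changes one line of DPS-LA.

(2) On the theoretical side, a single inequality (Lemma~\ref{step}) identifies
the problem that DPS-LA solves, shows that the corrected method solves the
intended problem, and gives explicit rates for both
(Theorems~\ref{limit}--\ref{rate}). The averaging step absorbs the disagreement
between agents. Hence, unlike the rate proofs in \cite{Ouyang2026,Wu2026}, ours
needs no consensus estimate. One more lemma gives convergence to a single point
when there are several minimizers. Linear speedup fails for both methods
(Proposition~\ref{speedup}).

Section~\ref{sec2} fixes the setting. Section~\ref{sec3} contains the algorithm,
the counterexample and the correction, and Section~\ref{sec4} the analysis.
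Section~\ref{sec5} gives two further examples, and Section~\ref{sec6} concludes.
The lemmas are proved in the Appendix. No result of \cite{Ouyang2026} is used.

\textit{Notation.} Bold letters denote tuples $\bx=(x_1,\dots,x_n)$ of vectors
in $\mathbb R^m$, with the normalized inner product
$\langle\bx,\by\rangle=\frac1n\sum_i x_i^{\mathrm T}y_i$ and its norm. A vector
$p\in\mathbb R^m$ is identified with $(p,\dots,p)$. The mean of $\bx$ is
$\bar x$, and its disagreement is the seminorm $e(\bx)=\|\bx-\bar x\|$. Thus
\begin{equation}\label{pyth}
\|\bx-p\|^2=\|\bar x-p\|^2+e(\bx)^2 .
\end{equation}
An $n\times n$ matrix acts by $(W\bx)_i=\sum_jw_{ij}x_j$, and $P_\cX$ is the
Euclidean projection onto $\cX$.

\section{Preliminaries and Problem Formulation}\label{sec2}
The setting is that of \cite{Ouyang2026}. We make explicit the double
stochasticity and the gradient bound used there.

\subsection{Graph Theory}
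The agents $1,\dots,n$ are the vertices of a graph of diameter $\Delta$. The set
$\mathcal N_i$ consists of $i$ and its neighbors.

\begin{assum}\label{a1}
The graph is fixed, undirected and connected. The matrix $W$ is doubly
stochastic, and $w_{ij}>0$ exactly when $j\in\mathcal N_i$.
\end{assum}

The matrix $W^{\mathrm T}W$ is positive semidefinite, stochastic and
irreducible, so its largest eigenvalue $1$ is simple. Therefore $W$, which
preserves means, satisfies
\begin{equation}\label{mix}
e(W\bx)\le\rho\,e(\bx),\qquad
\rho:=\big\|W-\tfrac1n\mathbf 1\mathbf 1^{\mathrm T}\big\|_2<1 .
\end{equation}

\subsection{Problem Formulation}
The problem is
\begin{equation}\label{problem}
\min_{x\in\cX}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
with optimal value $f^\star$ and solution set $\cX^\star$.

\begin{assum}\label{a2}
The set $\cX\subset\mathbb R^m$ is nonempty, convex and compact, with
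diameter $D$.
\end{assum}

\begin{assum}\label{a3}
Each $f_i$ is convex and differentiable on $\cX$, and $\|\nabla f_i\|\le G$
there.
\end{assum}

\section{Algorithm Development}\label{sec3}
\subsection{The DPS-LA Algorithm}
The parameters are $0<\gamma<\bar\gamma<2$, $\alpha_0>0$ and a positive
nondecreasing sequence $\{c_k\}$. Put $A=c_0\alpha_0$. We write the stepsize of
agent $i$ as $\alpha_{i,k}=a_{i,k}/c_k$, with $a_{i,-1}=A$ as in
\cite[Appendix~A]{Ouyang2026}. Agent $i$ starts from $x_{i,0}\in\cX$ and a
level-value $\bar f_i^0<f_i(x^\star)$, where $x^\star\in\cX^\star$. For $k\ge0$
it computes
\begin{align}
z_{i,k}&=\sum_jw_{ij}x_{j,k},\qquad g_{i,k}=\nabla f_i(z_{i,k}),\qquad
\beta_{i,k}=\gamma\,\frac{f_i(z_{i,k})-\bar f_i^k}{\|g_{i,k}\|^2},\label{beta}\\
a_{i,k}&=\min\big\{\max\{\beta_{i,k},A/2\},\ a_{i,k-1}\big\},\label{old}\\
x_{i,k+1}&=P_\cX\big(z_{i,k}-\alpha_{i,k}g_{i,k}\big).\label{update}
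\end{align}
It then adds the inequality
\begin{equation}\label{cut}
g_{i,k}^{\mathrm T}(x-z_{i,k})\le-\beta_{i,k}\|g_{i,k}\|^2/\bar\gamma
\end{equation}
to its own list. If the list has a solution $x\in\mathbb R^m$, then
$\bar f_i^{k+1}=\bar f_i^k$. Otherwise
$\bar f_i^{k+1}=\frac{\gamma}{\bar\gamma}\bar f_i^k
+(1-\frac\gamma{\bar\gamma})\min_tf_i(z_{i,t})$, where $t$ ranges over the listed
iterations, and the list is emptied.

The ratio in \eqref{beta} is undefined when $g_{i,k}=0$. In that case we add no
inequality, and set $\beta_{i,k}=+\infty$ if $f_i(z_{i,k})>\bar f_i^k$ and
$\beta_{i,k}=0$ otherwise. This case does not occur in our examples.

\subsection{A Counterexample}
Rule \eqref{old} allows one agent to use twice the stepsize of another forever.

\begin{prop}\label{counter}
Fix any parameters $\gamma,\bar\gamma,\alpha_0,\{c_k\}$ as above, and put
$\mu=3\gamma/(2A)$ and $R=\max\{2,3/c_0\}$. Let $n=2$, $w_{ij}=1/2$,
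$\cX=[-R,R]$ and
\[
f_1(x)=\tfrac\mu2(x-1)^2,\qquad f_2(x)=\tfrac\mu2(x+2)^2,\qquad
x_{i,0}=0,\qquad \bar f_i^0=-\mu .
\]
The unique solution of \eqref{problem} is $x^\star=-1/2$, but DPS-LA gives
$\bar x_k=0$ and $f(\bar x_k)-f^\star=\mu/8$ for every $k$.
\end{prop}

\begin{IEEEproof}
We have $f(x)=\frac\mu2(x+\frac12)^2+\frac98\mu$.
Assumptions~\ref{a1}--\ref{a3} hold, and $\bar f_i^0<0<f_i(x^\star)$. Suppose
that, through iteration $k$, the mean has been $0$ and both level-values have
been $-\mu$. For every $t\le k$ we then have $z_{1,t}=z_{2,t}=0$ and
\[
g_{1,t}=-\mu,\qquad g_{2,t}=2\mu,\qquad
\beta_{1,t}=\gamma\frac{3\mu/2}{\mu^2}=A,\qquad
\beta_{2,t}=\gamma\frac{3\mu}{4\mu^2}=\frac A2 .
\]
Hence $a_{1,k}=A$ and $a_{2,k}=A/2$. Since $A\mu/c_k\le3/c_0$, the projection is
inactive, and $x_{1,k+1}=A\mu/c_k=-x_{2,k+1}$. So $\bar x_{k+1}=0$.

Every inequality listed by agent~1 is $x\ge3\gamma/(2\bar\gamma)$, which $x=2$
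satisfies. Every inequality listed by agent~2 is $x\le-3\gamma/(2\bar\gamma)$,
which $x=-2$ satisfies. Neither level-value changes, and the induction continues.
\end{IEEEproof}

One instance is $\gamma=\mu=1$, $\bar\gamma=\alpha_0=3/2$ and $c_k=\sqrt{k+1}$.
The proof is the same if the lists are cut to a sliding window, or if
feasibility is tested in $\cX$.

\begin{remark}
Proposition~\ref{counter} contradicts Theorems~1 and~2 of \cite{Ouyang2026}.
Both rest on Lemma~4 of that paper, whose proof replaces each $\alpha_{i,k}$ by
a common value $\alpha_{\min}$ in front of $f_i(z_{i,k})-f_i(x^\star)$. A lower
bound on the stepsize can be used in this way when the difference is
nonnegative, but $x^\star$ need not minimize $f_i$. For agent~1 above, the
difference is $-5\mu/8$.
\end{remark}

\subsection{The Corrected Algorithm}
Replace \eqref{old} by
\begin{equation}\label{new}
a_{i,k}=\min\Big\{\max\{\beta_{i,k},A/2\},\ \min_{j\in\mathcal N_i}a_{j,k-1}\Big\}
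\end{equation}
and keep everything else. We call this method DPS-LA-M, for min-consensus.
Agent $j$ sends the scalar $a_{j,k-1}$ together with $x_{j,k}$, so no extra
communication round and no global information is needed.

\section{Convergence Analysis}\label{sec4}
Assumptions~\ref{a1}--\ref{a3} hold throughout this section. Write
\[
e_k=e(\bx_k),\qquad \ua_k=\min_ia_{i,k},\qquad s_k=\max_ia_{i,k}-\ua_k,\qquad
C=\frac{A^2G^2}{1-\rho^2}.
\]
For weights $b\in\mathbb R^n$, let $\Phi_b=\frac1n\sum_ib_if_i$. Fix
$x^\star\in\cX^\star$, and measure the error of the level-values by
\[
\ell_k=\frac1n\sum_i\max\{f_i(x^\star)-\bar f_i^k,\,0\}.
\]

\begin{lemma}\label{steps}
For both algorithms, $A/2\le a_{i,k}\le a_{i,k-1}\le A$, so the limits
$a_i=\lim_ka_{i,k}$ exist. For DPS-LA-M, $\sum_{k\ge0}s_k\le\Delta A/2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app1}.
\end{IEEEproof}

\begin{lemma}\label{step}
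For both algorithms, every $k\ge0$, every $p\in\cX$ and every $b\in[0,A]^n$,
\begin{align}
e_{k+1}&\le\rho e_k+AG/c_k,\label{cons}\\
\|\bx_{k+1}-p\|^2&\le\|\bx_k-p\|^2
-\frac2{c_k}\big[\Phi_b(\bar x_k)-\Phi_b(p)-r_k\big]+\frac C{c_k^2},\label{key}
\end{align}
where
\begin{equation}\label{rk}
r_k:=\frac1n\sum_i(b_i-a_{i,k})\big(f_i(z_{i,k})-f_i(p)\big)
\le GD\max_i|b_i-a_{i,k}| .
\end{equation}
If $p=x^\star$ and every $b_i=A/2$, then also $r_k\le A\ell_k/2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app2}.
\end{IEEEproof}

For $p\in\cX^\star$, the choice $b_i=\ua_k\ge A/2$ turns \eqref{key} into
\begin{equation}\label{common}
\frac A{c_k}\big(f(\bar x_k)-f^\star\big)\le
\|\bx_k-p\|^2-\|\bx_{k+1}-p\|^2+\frac{2GDs_k}{c_k}+\frac C{c_k^2}.
\end{equation}
When $c_k=\sqrt{k+1}$, the last term is not summable. The next lemma deals with
this, and is used only in Theorem~\ref{conv}(c).

\begin{lemma}\label{energy}
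Run DPS-LA-M with $c_k=\sqrt{k+1}$. Suppose that $W$ is symmetric and that each
$\nabla f_i$ is $L$-Lipschitz on $\cX$. Then there are numbers $E_k\ge0$ and a
summable sequence $\xi_k\ge0$ such that, for all $p\in\cX^\star$,
\begin{equation}\label{fejer}
\|\bx_{k+1}-p\|^2+E_{k+1}\le\|\bx_k-p\|^2+E_k+\xi_k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app3}.
\end{IEEEproof}

The two convergence theorems assume the usual conditions
\begin{equation}\label{dim}
c_k\to\infty,\qquad\sum_k1/c_k=\infty .
\end{equation}
They hold for $c_k=\sqrt{k+1}$, the schedule used in the proofs of
\cite{Ouyang2026}.

\begin{theo}[Convergence to a weighted optimum]\label{limit}
Assume \eqref{dim}. For either algorithm, let $a=(a_1,\dots,a_n)$ and
$\mathcal S=\operatorname{argmin}_\cX\Phi_a$. Then $e_k\to0$ and
$\dist(x_{i,k},\mathcal S)\to0$ for every $i$. Moreover,
$f(\bar x_k)-f^\star\le\ell_k+o(1)$.
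\end{theo}

\begin{IEEEproof}
The sequence $e_k$ is bounded, and \eqref{cons} gives
$\limsup e_k\le\rho\limsup e_k$. So $e_k\to0$.

We next use the classical two-case argument for subgradient methods, as in
\cite{Wang2016}. Let
\[
U_k=\min_{p\in\mathcal S}\|\bx_k-p\|^2=\dist(\bar x_k,\mathcal S)^2+e_k^2 .
\]
Inequality \eqref{key}, with $b=a$ and the minimizing $p$, gives
\[
U_{k+1}\le U_k-\frac2{c_k}\Big[\Phi_a(\bar x_k)-\min_\cX\Phi_a-o(1)\Big].
\]
Fix $\epsilon>0$. By compactness there is $\kappa>0$ such that
$\Phi_a(x)-\min_\cX\Phi_a\ge\kappa$ whenever $x\in\cX$ and
$\dist(x,\mathcal S)^2\ge\epsilon/2$. Hence, for all large $k$,
\[
U_k\ge\epsilon\ \Longrightarrow\ U_{k+1}\le U_k-\kappa/c_k,
\qquad\quad U_k<\epsilon\ \Longrightarrow\ U_{k+1}<2\epsilon .
\]
Since $\sum_k1/c_k=\infty$, we have $U_k<\epsilon$ for some such $k$, and
$U_k<2\epsilon$ from then on. Thus $U_k\to0$.

For the last claim, take $p=x^\star$ and $b_i=A/2$ in Lemma~\ref{step}. Since
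$e_k\to0$ and $a_{i,k}\to a_i$,
\[
\tfrac A2\ell_k\ge r_k=\tfrac A2\big(f(\bar x_k)-f^\star\big)
+\Phi_a(x^\star)-\Phi_a(\bar x_k)+o(1).
\]
The claim follows because $\Phi_a(\bar x_k)\to\min_\cX\Phi_a\le\Phi_a(x^\star)$.
\end{IEEEproof}

\begin{theo}[Convergence of DPS-LA-M]\label{conv}
Under \eqref{dim}, DPS-LA-M satisfies $e_k\to0$ and
$\dist(x_{i,k},\cX^\star)\to0$ for every $i$. All agents converge to one common
point of $\cX^\star$ in each of the following cases:
\begin{enumerate}
\item[(a)] the solution of \eqref{problem} is unique;
\item[(b)] $\sum_kc_k^{-2}<\infty$;
\item[(c)] $c_k=\sqrt{k+1}$, $W$ is symmetric, and each $\nabla f_i$ is
Lipschitz on $\cX$.
\end{enumerate}
\end{theo}

\begin{IEEEproof}
By Lemma~\ref{steps}, $s_k\to0$. The $a_i$ are therefore equal and positive, so
$\mathcal S=\cX^\star$. Theorem~\ref{limit} gives the first claim and case (a).

In the other cases \eqref{fejer} holds, by \eqref{common} with $E_k=0$ in case
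(b) and by Lemma~\ref{energy} in case (c). So
$\|\bx_k-p\|^2+E_k+\sum_{t\ge k}\xi_t$ is nonnegative and nonincreasing, and
converges for every $p\in\cX^\star$. Let $p,q$ be cluster points of
$\{\bar x_k\}$; both lie in $\cX^\star$. Subtracting the sequences for $p$ and
$q$ shows that $\bar x_k^{\mathrm T}(p-q)$ converges. Its limit equals both
$p^{\mathrm T}(p-q)$ and $q^{\mathrm T}(p-q)$, so $p=q$. Hence $\bar x_k$
converges, and every $x_{i,k}$ has the same limit.
\end{IEEEproof}

The last step is Opial's argument \cite{Opial1967}. Jang and Ryu
\cite{Jang2025} likewise cancel the part of an energy that does not depend on
the minimizer.

\begin{theo}[Convergence rates]\label{rate}
Let $c_k=\sqrt{k+1}$, $M=\lfloor T/2\rfloor$ and
$B=D^2/\alpha_0+2\alpha_0G^2/(1-\rho^2)$. For every $T\ge0$,
\[
\min_{M\le k\le T}f(\bar x_k)-f^\star\le
\begin{cases}
\dfrac{2(B+\Delta GD)}{\sqrt{T+1}}&\text{for DPS-LA-M},\\[2.5ex]
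\dfrac{2B}{\sqrt{T+1}}+\displaystyle\max_{M\le k\le T}\ell_k&\text{for DPS-LA}.
\end{cases}
\]
\end{theo}

\begin{IEEEproof}
Here $A=\alpha_0$ and $D^2+2C=AB$. Since $(T+1)/2\le T-M+1\le2(M+1)$,
\[
\sum_{k=M}^T\frac1{c_k}\ge\frac{\sqrt{T+1}}2,\qquad
\sum_{k=M}^T\frac1{c_k^2}\le2 .
\]
For DPS-LA-M, sum \eqref{common} over $M\le k\le T$. The distances telescope,
and by Lemma~\ref{steps} the right side is at most $D^2+\Delta AGD+2C$. Now
divide by $A\sum_{k=M}^T1/c_k$.

For DPS-LA, sum \eqref{key} with $p=x^\star$ and $b_i=A/2$. This gives
$\sum_{k=M}^T\frac A{c_k}(f(\bar x_k)-f^\star-\ell_k)\le D^2+2C$, and we divide
in the same way.
\end{IEEEproof}

\begin{remark}
By Theorem~\ref{limit}, the unmodified DPS-LA does approach $\cX^\star$ if the
$a_i$ happen to coincide, or if $\bar f_i^k\to f_i(x^\star)$ for every $i$. The
second property is argued informally in \cite{Ouyang2026} and reported in its
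experiments, but it fails in Proposition~\ref{counter}.
\end{remark}

\begin{remark}
The two extra hypotheses in Theorem~\ref{conv}(c) are not among the stated
assumptions of \cite{Ouyang2026}. However, the Metropolis weights used there are
symmetric, and Lemma~4 of that paper contains an undefined constant $L_{\max}$
that appears to be a smoothness constant. Outside cases (a)--(c), we prove only
consensus and convergence to the set $\cX^\star$. For a common stepsize,
convergence to a point is stated more generally in \cite{Wang2016}. We could not
verify the passage to a single limit in that preprint, and do not rely on it.
\end{remark}

\section{Worked Examples}\label{sec5}
The first example shows that the failure of DPS-LA does not depend on a special
starting point. Let $n=2$, $\cX=[-1,1]$, $A=\gamma$, $\bar f_i^0=0$ and
\[
f_1(x)=\tfrac12(x-2)^2+\tfrac92,\qquad f_2(x)=\tfrac12(x+2)^2 .
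\]
Each gradient has constant sign on $\cX$. Each list of inequalities \eqref{cut}
is therefore solvable in $\mathbb R$, and the level-values never change. Then
$\beta_{1,k}\ge A$ and $\beta_{2,k}=A/2$ for all $k$, so $a=(A,A/2)$. Under
\eqref{dim}, Theorem~\ref{limit} shows that from \emph{every} initial state both
agents converge to $2/3$, the minimizer of $2f_1+f_2$. The solution of
\eqref{problem} is $0$.

The second example concerns the dependence on $n$. If the hidden constant may
depend on $n$, then $\mathcal O(1/\sqrt{nT})$ just means
$\mathcal O(1/\sqrt T)$, which Theorem~\ref{rate} proves for DPS-LA-M. Linear
speedup requires a constant independent of $n$, and there is none.

\begin{prop}\label{speedup}
Let $n$ be even, $\cX=[0,1]$ and $c_k=\sqrt{k+1}$. Let $f_i(x)=3x$ for half of
the agents and $f_i(x)=-x$ for the others. For both algorithms, every $W$, every
initialization and every $T\ge\max\{2,\alpha_0^2\}$,
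\[
\min_{M\le k\le T}f(\bar x_k)-f^\star\ge\frac{\alpha_0}{4\sqrt T}.
\]
\end{prop}

\begin{IEEEproof}
Here $f(x)=x$ and $f^\star=0$. For $1\le k\le T$, an agent with $f_i(x)=-x$ has
$x_{i,k}=\min\{1,\ z_{i,k-1}+a_{i,k-1}/\sqrt k\}\ge\alpha_0/(2\sqrt T)$. The
other agents have $x_{i,k}\ge0$. Averaging gives the claim.
\end{IEEEproof}

With $w_{ij}=1/n$, this family has $D=1$, $G=3$, $\rho=0$ and $\Delta=1$ for all
even $n$. So the missing factor $\sqrt n$ cannot be hidden in these constants.

\section{Conclusion}\label{sec6}
DPS-LA minimizes the local objectives weighted by the limits of its own stepsize
numerators, and in general it does not solve the stated problem. A minimum over
neighbors equalizes these weights. One inequality then gives convergence to the
solution set and the tight rate $\mathcal O(1/\sqrt T)$, with no speedup in $n$.
We leave open whether the corrected iterates converge to a single point outside
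the three cases of Theorem~\ref{conv}.

\appendices
\section{Proof of Lemma~\ref{steps}}\label{app1}
By induction, $a_{i,k}$ is a minimum of numbers that are at least $A/2$, one of
which is $a_{i,k-1}$. This proves the first claim.

Put $\ua_k=A$ for $k<0$. Under \eqref{new}, $a_{i,k}\le a_{j,k-1}$ for every
$j\in\mathcal N_i$, including $j=i$. Applying this along shortest paths gives
$\max_ia_{i,k}\le\ua_{k-\Delta}$ for $k\ge\Delta$, and the same bound is trivial
for $k<\Delta$. Therefore
\[
\sum_{k\ge0}s_k\le\sum_{k\ge0}(\ua_{k-\Delta}-\ua_k)
=\Delta\big(A-\lim_k\ua_k\big)\le\Delta A/2 .
\]

\section{Proof of Lemma~\ref{step}}\label{app2}
Put $\tau=AG/c_k$. Since $z_{i,k}\in\cX$ and $P_\cX$ is nonexpansive,
$\|x_{i,k+1}-z_{i,k}\|\le\tau$. So $e_{k+1}\le e(\bz_k)+\tau$, and \eqref{mix}
gives \eqref{cons}.

Nonexpansiveness and the convexity of $f_i$ give
\[
\|\bx_{k+1}-p\|^2\le\|\bz_k-p\|^2
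-\frac2{c_k}\cdot\frac1n\sum_ia_{i,k}\big(f_i(z_{i,k})-f_i(p)\big)+\tau^2 .
\]
By \eqref{pyth} and \eqref{mix},
\[
\|\bz_k-p\|^2\le\|\bx_k-p\|^2-(1-\rho^2)e_k^2 .
\]
Each $f_i$ is $G$-Lipschitz, and
$\frac1n\sum_i\|z_{i,k}-\bar x_k\|\le e(\bz_k)\le\rho e_k$. Hence
\[
\frac1n\sum_ia_{i,k}\big(f_i(z_{i,k})-f_i(p)\big)
\ge\Phi_b(\bar x_k)-\Phi_b(p)-r_k-AG\rho e_k .
\]
These three inequalities prove \eqref{key}, because maximizing over $e_k$ gives
\[
\tau^2+2\tau\rho e_k-(1-\rho^2)e_k^2\le\frac{\tau^2}{1-\rho^2}=\frac C{c_k^2}.
\]

The bound in \eqref{rk} follows from $|f_i(z_{i,k})-f_i(p)|\le GD$. Finally, let
$p=x^\star$ and $b_i=A/2$. The $i$th summand in \eqref{rk} is then
$(a_{i,k}-A/2)(f_i(x^\star)-f_i(z_{i,k}))$. It vanishes unless $a_{i,k}>A/2$. In
that case $\beta_{i,k}>0$, so $f_i(z_{i,k})>\bar f_i^k$. Thus the summand is
always at most $\frac A2\max\{f_i(x^\star)-\bar f_i^k,0\}$.

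\section{Proof of Lemma~\ref{energy}}\label{app3}
We treat $Q=I-W$ as a quadratic penalty, as in \cite{Yuan2016}. We compare the
iterate with both $p$ and a running average of earlier iterates; moving
comparison points of this kind appear in last-iterate analysis
\cite{Zamani2023}. The matrix $Q$ is symmetric, with $0\preceq Q\preceq2I$ and
$Qp=0$. Write
\[
\|\bx\|_Q^2=\langle Q\bx,\bx\rangle\le2e(\bx)^2,\qquad
F(\bx)=\frac1n\sum_if_i(x_i)-f^\star .
\]
Then $F(p)=0$, and $F(\bx)\ge f(\bar x)-f^\star-Ge(\bx)\ge-Ge(\bx)$ on $\cX^n$.

\textit{Step 1: an inequality with summable error.} Let $\bv\in\cX^n$. The
optimality condition for the projection, convexity and smoothness give
\begin{align*}
(x_{i,k+1}-z_{i,k})^{\mathrm T}(x_{i,k+1}-v_i)
&\le\alpha_{i,k}\,g_{i,k}^{\mathrm T}(v_i-x_{i,k+1})\\
&\le\alpha_{i,k}\Big[f_i(v_i)-f_i(x_{i,k+1})
+\tfrac L2\|x_{i,k+1}-z_{i,k}\|^2\Big].
\end{align*}
Put $\bd_k=\bx_{k+1}-\bx_k$, so that $\bx_{k+1}-\bz_k=\bd_k+Q\bx_k$. Averaging
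over $i$ yields
\begin{equation}\label{three}
\langle\bd_k+Q\bx_k,\ \bx_{k+1}-\bv\rangle
\le\frac{\ua_k}{c_k}\big[F(\bv)-F(\bx_{k+1})\big]+\delta_k,
\qquad \delta_k=\frac{GDs_k}{c_k}+\frac{LA^3G^2}{2c_k^3}.
\end{equation}
By Lemma~\ref{steps}, $\sum_k\delta_k<\infty$.

\textit{Step 2: the running average.} Let
$\theta_k=c_{k+1}-c_k=1/(c_k+c_{k+1})$, and define
\[
\bu_0=\bx_0,\qquad c_{k+1}\bu_{k+1}=(c_k-\theta_k)\bu_k+2\theta_k\bx_{k+1}.
\]
Thus $\bu_{k+1}\in\cX^n$ is a convex combination of $\bu_k$ and $\bx_{k+1}$.
With $\by_k=c_k\bu_k$ and $\bq_k=2\bx_{k+1}-\bu_k$, the definition reads
$\by_{k+1}=\by_k+\theta_k\bq_k$.

By \eqref{cons}, $c_{k+1}e_{k+1}\le\frac{c_{k+1}}{c_k}(\rho\,c_ke_k+AG)$. As
$\rho\,c_{k+1}/c_k\to\rho<1$, the number $K=\sup_kc_ke_k$ is finite. From
\[
e(\by_{k+1})\le\Big(1-\frac{\theta_k}{c_k}\Big)e(\by_k)+\frac{\theta_k}{c_k}\,2K
\]
we get $e(\by_k)\le2K$ by induction. So $\phi_k:=c_kF(\bu_k)+2GK$ is
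nonnegative. Convexity of $F$ gives
\[
\theta_k\big[F(\bu_k)-2F(\bx_{k+1})\big]\le\phi_k-\phi_{k+1}.
\]
The numbers $\lambda_k:=\ua_k/(c_k\theta_k)=\ua_k(1+c_{k+1}/c_k)$ are positive
and nonincreasing. Adding \eqref{three} for $\bv=p$ and $\bv=\bu_k$ therefore
gives
\begin{equation}\label{added}
\langle\bd_k,\bq_k-p\rangle+\langle Q\bx_k,\bq_k\rangle
\le\lambda_k\phi_k-\lambda_{k+1}\phi_{k+1}+2\delta_k .
\end{equation}

\textit{Step 3: telescoping the left side.} Let
$H_k=\|\bx_k-p\|^2+\|\bx_k-\bu_k\|^2$. Apply the identity
$2\langle\bd_k,\bx_{k+1}-\bv\rangle
=\|\bx_{k+1}-\bv\|^2-\|\bx_k-\bv\|^2+\|\bd_k\|^2$ to $\bv=p$ and $\bv=\bu_k$.
Since $\|\bx_{k+1}-\bu_{k+1}\|\le\|\bx_{k+1}-\bu_k\|$,
\[
2\langle\bd_k,\bq_k-p\rangle\ge H_{k+1}-H_k+2\|\bd_k\|^2 .
\]
Since $2\bx_k=\bu_k+\bq_k-2\bd_k$,
\[
2\langle Q\bx_k,\bq_k\rangle
=\langle Q\bu_k,\bq_k\rangle+\|\bq_k-\bd_k\|_Q^2-\|\bd_k\|_Q^2
\ge\langle Q\bu_k,\bq_k\rangle-2\|\bd_k\|^2 .
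\]
Since $2c_k\theta_k+\theta_k^2=c_{k+1}^2-c_k^2=1$,
\[
\langle Q\bu_k,\bq_k\rangle=\|\by_{k+1}\|_Q^2-\|\by_k\|_Q^2-\zeta_k,
\qquad \zeta_k:=\theta_k^2\langle Q(\bq_k-\bu_k),\bq_k\rangle .
\]
Each of $\theta_k$, $e(\bu_k)$ and $e(\bq_k)$ is $\mathcal O(1/c_k)$, so
$|\zeta_k|=\mathcal O(c_k^{-4})$ is summable. Substituting the last three
displays into twice \eqref{added} gives \eqref{fejer}, with
\[
E_k=\|\bx_k-\bu_k\|^2+\|\by_k\|_Q^2+2\lambda_k\phi_k\ge0,\qquad
\xi_k=4\delta_k+|\zeta_k| .
\]
Neither sequence depends on $p$.

\end{document}
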